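# Prior-Free Detection Thresholds for Posterior Ratio Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior Ratio Estimation (PRE) detects a change in a latent variable by measuring how far the ratio of two posteriors is from 1. Noise moves this ratio even when nothing has changed, by an amount that depends on the unknown prior. We ask how large the detection score can be for two Gaussian readings of the same latent variable in $\mathbb R^d$. We prove that, for every prior, it exceeds $d+10\sqrt{du}+5u$ with probability at most $e^{-u}$. The coefficients 1 and 5 are both optimal. Thus the $\chi^2_d$ law of the linear Gaussian model gives the right leading term for the worst prior, but its tail is too light, even as $d\to\infty$. We also give a threshold that is valid for any finite set of prior samples, and a bound with sharp leading term on the error of a posterior draw.

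## 1 Introduction

A change detector needs a score and a threshold. Scores based on density ratios are attractive because they do not require a model of either distribution [7]. When the quantity of interest is latent, Liu, Zhang, Yi and Kolar [8] propose to estimate the ratio of two *posteriors* from likelihoods and prior samples. They use the optimal value of their objective as a score, and evaluate it empirically with Gaussian likelihoods. Their theory keeps the observations fixed and lets the number of prior samples grow.

This leaves a basic question: *how large can the score be when the latent variable has not changed?* PRE is meant for priors that are too complicated to write down, so we want an answer that holds for all priors.

For a wide Gaussian prior, the score is close to $\chi^2_d$. For a multimodal prior, two nearby readings can select distant modes, and a small amount of noise can then produce a large score. In high dimensions there may be exponentially many such modes.

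We determine how much damage this can do. Let $c(d,u)$ be the smallest threshold whose false alarm probability is at most $e^{-u}$ for every prior on $\mathbb R^d$. We prove that
$$d+5u-21\sqrt u\;\le\;c(d,u)\;\le\;d+5u+10\sqrt{du}\qquad(d\ge1,\ u\ge1).$$
For comparison, the usual threshold for $\chi^2_d$ is $d+2u+2\sqrt{du}$. The main tool is an exponential inequality that bounds the error of a posterior draw by its residual. It holds even for a wrong prior, so it also calibrates PRE with finitely many samples. We close with two applications: detection with two different priors, and posterior sampling.

## 2 Posterior Ratio of an Unchanged Latent Variable

### 2.1 Problem Setting

Let $p$ be any probability measure on $\mathbb R^d$. We observe
$$Y_1=X+Z_1,\qquad Y_2=X+Z_2,\tag{1}$$
where $X\sim p$ and $Z_1,Z_2\sim\mathcal N(0,I)$ are independent. Write $\varphi_t$ for the density of $\mathcal N(0,tI)$, and $\varphi=\varphi_1$. We use

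- $m=p*\varphi$: the density of one reading;
- $p_y(dx)=\varphi(y-x)\,p(dx)/m(y)$: the posterior;
- $\zeta(y)=\int(y-x)\,p_y(dx)$ and $R(y)=\int\|y-x\|^2p_y(dx)$: the mean residual and the mean squared residual.

Differentiating $m$ gives Tweedie's formula $\zeta=-\nabla\log m$ [5].

The model also covers readings $G(X)+\Sigma^{1/2}Z_i$ with an arbitrary latent space, a nonlinear map $G$ and a known covariance $\Sigma\succ0$. The posterior ratio is then a function of $\Sigma^{-1/2}G(X)$, whose law we take as $p$.

The two readings must share their latent value for our question to have an answer. With two independent draws from $\mathcal N(0,\tau I)$, the score below has law $\tau\chi^2_d$, and $\tau$ is arbitrary.

### 2.2 Detection Score

Let $f$ be a feature function that is integrable under the posteriors. The normalized population objective of PRE [8] is
$$\ell(\delta)=-\int\langle\delta,f\rangle\,dp_{Y_1}+\log\int e^{\langle\delta,f\rangle}\,dp_{Y_2}.\tag{2}$$
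We call $S_f=-\inf_\delta\ell(\delta)$ the detection score. Put $\Delta=Y_2-Y_1$.

**Proposition 1.** *We have $S_f\le S:=\mathrm{KL}[p_{Y_1}\|p_{Y_2}]$, with equality if $f$ contains the coordinates of $x$. Moreover,*
$$S=T+L,\qquad T=\tfrac12\|\Delta\|^2+\langle\Delta,\zeta(Y_1)\rangle,\qquad L=\log\frac{m(Y_2)}{m(Y_1)}.\tag{3}$$

*Proof.* The first claim is the Donsker–Varadhan inequality. Bayes' rule gives
$$\log\frac{dp_{Y_1}}{dp_{Y_2}}(x)=L+\tfrac12\|\Delta\|^2+\langle\Delta,Y_1-x\rangle.$$
This is affine in $x$, so linear features attain equality. Integrating against $p_{Y_1}$ gives (3). ∎

A threshold for $S$ is therefore valid for all feature functions at once. We define
$$c(d,u)=\inf\{t:\ \mathbb P(S>t)\le e^{-u}\text{ for every prior }p\}.$$

### 2.3 Relationship with Existing Bounds

The divergence between posteriors from two experiments underlies the "surprise" statistic of cosmology. Seehars et al. [13] derive its generalized $\chi^2$ law for linear Gaussian models. Outside that setting, its law has been computed numerically [12].

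For $p=\mathcal N(0,\tau I)$ we have $S=\frac{\tau}{1+\tau}\|\Delta\|^2/2$, where $\|\Delta\|^2/2\sim\chi^2_d$. More generally, if $p$ is log-concave then so is $m$, and (3) gives $S\le\|\Delta\|^2/2$.

For an arbitrary prior, the difficult term in (3) is $-\langle Z_1,\zeta(Y_1)\rangle$. We know of three earlier tools that bear on it.

- The moment bounds of [4, 6] rest on $\zeta(Y_1)=\mathbb E[Z_1\mid Y_1]$. Used with Cauchy–Schwarz, this identity leads to a threshold $2d+O(\sqrt{du}+u)$.
- The mean squared Frobenius norm of the posterior covariance is $O(d^2)$ by [4], and the sharp order $d^{3/2}$ appears in [3]. With Stein's identity and Chebyshev's inequality, this leads to $d+O(d^{3/4}e^{u/2})$.
- Talagrand's positivity principle [9] and overlap concentration in Bayesian inference [1] control inner products of this type, but only after a random perturbation of the model.

Theorem 1 below gives the leading term $d$, the scale $\sqrt d$ and the optimal exponential tail together, without perturbation. We are not aware of an earlier study of $c(d,u)$.

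## 3 A Prior-Free Threshold and Its Sharpness

**Notations.** $\|\cdot\|$ is the Euclidean norm and $\bar\Phi$ is the standard normal tail. Given $(X,Z_1,Z_2)$, let $X'$ be drawn from $p_{Y_1}$, and let $Z'=Y_1-X'$. Under (1), $(X',Y_1)$ has the law of $(X,Y_1)$ and is independent of $Z_2$. Hence $(Z',Z_2)$ is a pair of independent standard Gaussian vectors.

### 3.1 The Threshold

**Theorem 1.** *Assume (1) and let $u>0$. For every prior, and every event $E$ determined by $(X,Z_1,Z_2)$ with $\mathbb P(E)\ge e^{-u}$,*
$$\mathbb E[S\mid E]\le d+10\sqrt{du}+5u.\tag{4}$$
*In particular, $c(d,u)\le d+10\sqrt{du}+5u$.*

The leading coefficient matters for detection. Under a wide Gaussian prior, a shift $h$ of the latent value adds about $\|h\|^2/2$ to the score. At a fixed level, the threshold (4) detects shifts with $\|h\|^2\gg\sqrt d$. A threshold $2d$ needs $\|h\|^2$ of order $d$.

Section 7 assembles the proof from the propositions below and three standard facts (see [2, Chapter 2]). First, if $\mathbb P(E)\ge e^{-u}$, Jensen's inequality gives
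$$\mathbb E[W\mid E]\le u+\log\mathbb E e^W.\tag{5}$$
Second, for $a,b>0$,
$$\inf_{0<\lambda<1/b}\Big(\frac u\lambda+\frac{a\lambda}{1-b\lambda}\Big)=2\sqrt{au}+bu.\tag{6}$$
Third, $W\sim\chi^2_d$ satisfies $\log\mathbb Ee^{\lambda(W-d)}\le d\lambda^2/(1-2\lambda)$ for $0<\lambda<1/2$, and $\log\mathbb Ee^{\lambda(d-W)}\le d\lambda^2$ for $\lambda>0$. Consequently,
$$d-2\sqrt{du}\le\mathbb E[W\mid E]\le A:=d+2\sqrt{du}+2u.\tag{7}$$

### 3.2 Error and Residual of a Posterior Draw

In this subsection $X=x$ is any fixed point. It need not lie in the support of $p$.

**Proposition 2.** *For every prior $p$, every $x\in\mathbb R^d$ and every $\theta>0$,*
$$\mathbb E\exp\Big(\frac{\theta}{2(1+\theta)}\|X'-x\|^2-\frac{3\theta}2\|Z'\|^2\Big)\le\Big(\frac{1+\theta}{1+2\theta}\Big)^{d/2}.\tag{8}$$

*Proof.* Put $\epsilon=\theta/(1+2\theta)$ and
$$k(z,z')=\varphi_{1-2\epsilon}(z')\,\varphi_{1+\theta}(z+\theta z').$$
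This is the joint density of two centered Gaussian vectors with cross-covariance $-\theta(1-2\epsilon)I=-\epsilon I$. Adding the *same* independent $\mathcal N(0,\epsilon I)$ vector to both makes them independent. Their covariances become $sI$, for some $s>0$, and $(1-\epsilon)I$. In terms of densities,
$$\int k(y-x,y-x')\,\varphi_\epsilon(v-y)\,dy=\varphi_s(v-x)\,\varphi_{1-\epsilon}(v-x').$$

Let $g=p*\varphi_{1-\epsilon}$, so that $m=g*\varphi_\epsilon$. By Jensen's inequality,
$$\frac1{m(y)}\le\int\frac{\varphi_\epsilon(v-y)}{g(v)}\,dv.$$
The pair $(Y_1,X')$ has law $\varphi(y-x)\varphi(y-x')\,m(y)^{-1}\,dy\,p(dx')$. By Tonelli's theorem,
$$\begin{aligned}
\mathbb E\frac{k(Z_1,Z')}{\varphi(Z_1)\varphi(Z')}
&=\iint\frac{k(y-x,y-x')}{m(y)}\,dy\,p(dx')\\
&\le\int\frac{\varphi_s(v-x)}{g(v)}\int\varphi_{1-\epsilon}(v-x')\,p(dx')\,dv
=\int\varphi_s(v-x)\,dv=1.
\end{aligned}$$
Finally, expanding the squares gives
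$$\frac{k(z,z')}{\varphi(z)\varphi(z')}=\Big(\frac{1+2\theta}{1+\theta}\Big)^{d/2}\exp\Big(\frac{\theta\|z-z'\|^2}{2(1+\theta)}-\frac{3\theta}2\|z'\|^2\Big),$$
and $Z_1-Z'=X'-x$. ∎

For the flat prior, $Z_1$ and $Z'$ are independent standard Gaussian vectors and (8) is an equality for every $\theta$. We now add the second reading.

**Proposition 3.** *For every prior $p$, every $x\in\mathbb R^d$ and every $0<\lambda<1/2$,*
$$\mathbb E\exp\Big(\lambda\Big[T-\Big(1+\frac{3\lambda}{1-2\lambda}\Big)R(Y_1)\Big]\Big)\le1.\tag{9}$$

*Proof.* Put $\theta=\lambda/(1-2\lambda)$. Then
$$\frac\theta{1+\theta}=\frac\lambda{1-\lambda},\qquad\frac{1+\theta}{1+2\theta}=1-\lambda,\qquad\lambda\Big(\frac32+\frac{3\lambda}{1-2\lambda}\Big)=\frac{3\theta}2.$$
Since $\Delta+Z'=Z_2+x-X'$, the exponent in (9) is the conditional mean, given $(Z_1,Z_2)$, of
$$W=\frac\lambda2\|Z_2+x-X'\|^2-\frac{3\theta}2\|Z'\|^2.$$
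By Jensen's inequality it suffices to show $\mathbb Ee^W\le1$. The vector $Z_2$ is independent of $(Z_1,X')$, and for fixed $b$,
$$\mathbb Ee^{\lambda\|Z_2+b\|^2/2}=(1-\lambda)^{-d/2}\exp\frac{\lambda\|b\|^2}{2(1-\lambda)}.$$
Thus $\mathbb Ee^W$ is $(1-\lambda)^{-d/2}$ times the left side of (8), and this product is at most 1. ∎

### 3.3 Fluctuation of the Evidence Ratio

We need two bounds on $L$, one for small $u$ and one for large $u$.

**Proposition 4.** *Assume (1). For $|\lambda|<2/\pi$ and $\tau>0$,*
$$\mathbb Ee^{\lambda L}\le(1-\pi^2\lambda^2/4)^{-d/2},\tag{10}$$
$$\mathbb E\Big[e^L\,\frac{\varphi_\tau(\Delta)}{\varphi(Z_2)}\Big]=1.\tag{11}$$

*Proof.* For (10) we use the rotation argument of Maurey and Pisier [10]. Let $U_t=Z_1\cos t+Z_2\sin t$. Then
$$L=-\int_0^{\pi/2}\langle\zeta(X+U_t),\dot U_t\rangle\,dt,$$
and $(X,U_t,\dot U_t)$ has the law of $(X,Z_1,Z_2)$ for each $t$. Apply Jensen's inequality first in $t$, and then to $\zeta(Y_1)=\mathbb E[Z_1\mid Y_1,Z_2]$:
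$$\mathbb Ee^{\lambda L}\le\mathbb Ee^{-\frac{\pi\lambda}2\langle\zeta(Y_1),Z_2\rangle}\le\mathbb Ee^{-\frac{\pi\lambda}2\langle Z_1,Z_2\rangle}=(1-\pi^2\lambda^2/4)^{-d/2}.$$

For (11), integrate first over $Z_2$ and substitute $w=Z_2-Z_1$. The expectation becomes
$$\iint m(y)\,\frac{m(y+w)}{m(y)}\,\varphi_\tau(w)\,dw\,dy=1.\qquad∎$$

### 3.4 Sharpness

**Theorem 2.** *(a) For all $d\ge1$ and $u\ge1$, we have $c(d,u)\ge d+5u-21\sqrt u$.*

*(b) We have*
$$\liminf_{u\to\infty}\ \liminf_{d\to\infty}\ \frac{c(d,u)-d}{\sqrt{du}}\ge\sqrt6.$$

Section 8 contains the proof. By Theorem 1 and part (a), $c(d,u)/d\to1$ for fixed $u\ge1$, and $c(d,u)/u\to5$ for fixed $d$. The worst-case tail of the score is therefore $e^{-t/5+o(t)}$, whereas the $\chi^2$ tail is $e^{-t/2+o(t)}$.

For the $\chi^2_d$ quantile, the limit in (b) equals 2. So that quantile is not a valid prior-free threshold at small fixed levels, even asymptotically in $d$.

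## 4 Finitely Many Prior Samples

Now run PRE with one set of samples $x^{(1)},\dots,x^{(n)}$ in both the numerator and the denominator. This replaces $p$ in (2) by the empirical measure. Let $\hat S_{12}$ be the resulting score, and $\hat S_{21}$ the score with the readings exchanged. Define
$$\hat m(y)=\frac1n\sum_i\varphi(y-x^{(i)}),\qquad \hat R_j=\frac{\sum_i\|Y_j-x^{(i)}\|^2\varphi(Y_j-x^{(i)})}{\sum_i\varphi(Y_j-x^{(i)})},$$
$$H(r)=r+\Big(1+\frac rd\Big)\sqrt{3du}+2u.$$

**Theorem 3.** *Fix any $n\ge1$, any samples, any feature function and any latent value $x$. Let $Y_j=x+Z_j$ and $u>0$. Each of the following holds with probability at least $1-e^{-u}$:*
$$\hat S_{12}\le\log\frac{\hat m(Y_2)}{\hat m(Y_1)}+H(\hat R_1),\qquad\qquad\frac{\hat S_{12}+\hat S_{21}}2\le H\Big(\frac{\hat R_1+\hat R_2}2\Big).$$

Section 9 contains the proof. Both thresholds are computed from weights that PRE already uses. They remain valid when the simulator is wrong, or when a single sample carries almost all the weight.

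If the samples are independent draws from the true prior, then $\hat R_j\to R(Y_j)=\mathbb E[\|Z_j\|^2\mid Y_j]$ as $n\to\infty$. This limit has mean $d$ and variance at most $2d$, so at a fixed level both thresholds become $d+O_{\mathbb P}(\sqrt d)$.

## 5 Applications

### 5.1 Application: Detection with Two Priors

In [8], the denominator may use a second prior $q$. Let $q_y$ be its posterior and $m_q=q*\varphi$. Suppose that $p\ll q$ and that the Rényi divergence $D_2=\log\int(dp/dq)\,dp$ is finite.

**Proposition 5.** *Under (1), with probability at least $1-e^{-u}$,*
$$\mathrm{KL}[p_{Y_1}\|q_{Y_2}]\le d+D_2+10\sqrt{du}+7u.$$

*Proof.* Bayes' rule gives
$$\mathrm{KL}[p_{Y_1}\|q_{Y_2}]=S+\int\log\frac{dp}{dq}\,dp_{Y_1}+\log\frac{m_q(Y_2)}{m(Y_2)}.$$
The exponential of the second term has mean at most $e^{D_2}$, by Jensen's inequality. The exponential of the third has mean 1. Let $E$ be the event that the bound fails. If $\mathbb P(E)\ge e^{-u}$, then (4) and (5) show that the conditional mean on $E$ satisfies the bound, which is a contradiction. ∎

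As in Proposition 1, the bound applies to the PRE score for every feature function.

### 5.2 Application: Error of Posterior Sampling

Under (1), both $X$ and $X'$ lie at distance about $\sqrt d$ from $Y_1$. The triangle inequality gives $\|X'-X\|\le2\sqrt d+O(\sqrt u)$. Proposition 2 reduces the factor 2 to $\sqrt2$, which wide Gaussian priors show to be optimal.

**Proposition 6.** *Under (1), for every prior, each of the following holds with probability at least $1-e^{-u}$:*
$$\|X'-X\|\le\sqrt{2d}+5\sqrt u,\qquad\qquad\langle Z_1,Z'\rangle\ge-8\sqrt{du}-8u.$$

*Proof.* Let $E$ be any event with $\mathbb P(E)\ge e^{-u}$, and let $M=\mathbb E[\|X'-X\|^2\mid E]$. Apply (5) to (8), and (7) to $\|Z'\|^2$. Using $\log\frac{1+\theta}{1+2\theta}\le-\frac\theta{1+2\theta}$, then $\frac{1+\theta}{1+2\theta}\ge1-\theta$ and $d\le A$, we get
$$M\le\frac{2(1+\theta)u}\theta+3(1+\theta)A-\frac{1+\theta}{1+2\theta}\,d\le3A-d+2u+\frac{2u}\theta+4\theta A.$$
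Minimize over $\theta$ and use $\sqrt A\le\sqrt d+\sqrt{2u}$:
$$M\le2d+12\sqrt{du}+16u\le(\sqrt{2d}+5\sqrt u)^2.$$
Also $-2\langle Z_1,Z'\rangle=\|X'-X\|^2-\|Z_1\|^2-\|Z'\|^2$. The lower bound in (7) therefore gives $\mathbb E[-\langle Z_1,Z'\rangle\mid E]\le8\sqrt{du}+8u$. Hence neither failure event can have probability at least $e^{-u}$. ∎

The second inequality is a positivity principle for posterior residuals, with exponential tails and no perturbation.

## 6 Conclusions

For two Gaussian readings of an unchanged latent variable, the smallest prior-free threshold for the PRE score is $d+5u+O(\sqrt{du})$. A version based on observed residuals holds for every finite set of prior samples.

We have not determined the best coefficient of $\sqrt{du}$ in (4); it lies between $\sqrt6$ and 10. Our arguments use Gaussian noise throughout. Any prior-free threshold is also conservative for informative priors, since (3) gives $\mathbb ES=d-\mathbb E\|\zeta(Y_1)\|^2$.

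## 7 Proof of Theorem 1

Write $\mathbb E_E=\mathbb E[\,\cdot\mid E]$ and $r=\sqrt{u/d}$, so that $A=d(1+2r+2r^2)$. We must show that $\mathbb E_ES/d\le1+10r+5r^2$. All variables below are integrable, by (10) and because $Z_1$, $Z_2$ and $Z'$ are Gaussian.

**Case $r\le2/5$.** The event $E$ is determined by $(X,Z_1,Z_2)$, so $\mathbb E_ER(Y_1)=\mathbb E_E\|Z'\|^2\le A$ by (7). Average (9) over $x\sim p$ and apply (5):
$$\mathbb E_ET\le A+\frac{3\lambda A}{1-2\lambda}+\frac u\lambda.$$
By (6), $\mathbb E_ET\le A+2\sqrt{3Au}+2u$.

Next, for $0<\lambda<2/\pi$, (10) implies
$$\log\mathbb Ee^{\lambda L}\le\frac{(\pi^2d/8)\lambda^2}{1-\pi\lambda/2}.$$
Thus (5) and (6) give $\mathbb E_EL\le\frac\pi{\sqrt2}\sqrt{du}+\frac\pi2u$. Adding the two bounds,
$$\frac{\mathbb E_ES}d\le1+5r^2+r\Big[2+\frac\pi{\sqrt2}+\Big(\frac\pi2-1\Big)r+2\sqrt{3(1+2r+2r^2)}\Big].$$
The bracket is increasing in $r$. At $r=2/5$ it is less than $2+2.23+0.23+5.05<10$.

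**Case $r>2/5$.** Apply (5) to (11):
$$\mathbb E_E\Big[L+\tfrac12\|Z_2\|^2\Big]\le u+\frac d2\log\tau+\frac{\mathbb E_E\|\Delta\|^2}{2\tau}.$$
By (7), $\mathbb E_E\|\Delta\|^2\le2A$. Take $\tau=2A/d$ and use $A/d\le e^{2r}$. This gives
$$\mathbb E_E\Big[L+\tfrac12\|Z_2\|^2\Big]\le u+\frac d2\log(2e)+dr.\tag{12}$$

The remaining part, $T-\frac12\|Z_2\|^2$, is the conditional mean given $(X,Z_1,Z_2)$ of
$$\begin{aligned}
&\tfrac12\|Z_1\|^2-\langle Z_1,Z_2\rangle+\langle Z_2,Z'\rangle-\langle Z_1,Z'\rangle\\
&\qquad=\tfrac14\|2Z_1-Z_2\|^2+\tfrac3{20}\|2Z'+Z_2\|^2-\tfrac1{10}\|Z'-2Z_2\|^2-\tfrac12\|Z_1+Z'\|^2.
\end{aligned}$$
Both $2Z_1-Z_2$ and $2Z'+Z_2$ have law $\mathcal N(0,5I)$. Dropping the negative terms and applying (7) twice,
$$\mathbb E_E\Big[T-\tfrac12\|Z_2\|^2\Big]\le\tfrac54A+\tfrac34A=2A.\tag{13}$$
Add (12) and (13), and use $\frac12\log(2e)<1$ and $2<5r$:
$$\frac{\mathbb E_ES}d\le3+5r+5r^2\le1+10r+5r^2.$$

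This proves (4). If the event $E=\{S>d+10\sqrt{du}+5u\}$ had probability at least $e^{-u}$, it would violate (4). The bound on $c(d,u)$ follows. ∎

## 8 Proof of Theorem 2

### 8.1 Part (a)

First take $d=1$, with the uniform prior on $\{-t,0,4t\}$ for some $t>0$. Consider the event
$$X=0,\qquad Z_1\ge2t+1,\qquad Z_2\le-t.$$
Since $\bar\Phi(s)\ge\varphi(s+1)$ for $s\ge0$, it has probability at least $(6\pi)^{-1}e^{-5(t+1)^2/2}$.

Let $w_j=p_{Y_j}(\{4t\})$. On this event,
$$1-w_1\le\frac{\varphi(Y_1)+\varphi(Y_1+t)}{\varphi(Y_1-4t)}\le2e^{-4t},\qquad w_2\le\frac{\varphi(Y_2-4t)}{\varphi(Y_2+t)}\le e^{-25t^2/2}.$$
Apply the data processing inequality to the set $\{4t\}$. Since $25t^2e^{-4t}<1$,
$$S\ge w_1\log\frac1{w_2}-\log2\ge\frac{25}2t^2-2.$$

For general $d$, give the other $d-1$ coordinates the independent prior $\mathcal N(0,dI)$. The score is additive over independent blocks, so it gains an independent term $\frac d{d+1}\chi^2_{d-1}$. The median of $\chi^2_k$ is at least $k-1$, so this term is at least $d-3$ with probability at least $1/2$. As $12\pi<e^4$,
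$$\mathbb P\Big(S\ge d+\frac{25}2t^2-5\Big)>\exp\Big(-\frac52(t+1)^2-4\Big).$$

For $u>13/2$, choose $t+1=\sqrt{2(u-4)/5}$. Then
$$c(d,u)\ge d+5u-\frac{25}2-25\sqrt{2u/5}\ge d+5u-21\sqrt u.$$
For $1\le u\le13/2$, the Gaussian coordinates alone give $c(d,u)\ge d-3$, because $1/2>e^{-u}$. This suffices, since $5u-21\sqrt u\le-16$ on that range. ∎

### 8.2 Part (b)

We use a random code whose density is close to Poltyrev's capacity [11]. Fix $b>0$, and set
$$t=d+2b\sqrt d,\qquad\rho=(2\pi)^{-d/2}e^{-t/2}.$$

**Reduction to a Poisson process.** Draw $N$ independent uniform points in a cube of volume $N/\rho$, and let the prior be uniform on them. Translate the sampled value $X$ to the origin, which does not change $S$. Let $N\to\infty$ with $d$ fixed. In every fixed ball, the other points converge in law to a Poisson process $\Pi$ of intensity $\rho$.

By (3), $S$ is a continuous function of $Z_1$, $Z_2$ and the sums of
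$$\varphi(Z_1-\xi),\qquad\varphi(Z_2-\xi),\qquad(Z_1-\xi)\varphi(Z_1-\xi)$$
over the other points $\xi$. The intensity of these points never exceeds $\rho$. Hence points outside a large ball contribute arbitrarily little to the sums in $L^1$, uniformly in $N$.

It follows that $S$ converges in law to the score $S_\infty$ given by (3) for $X=0$ and the unnormalized prior $\delta_0+\sum_{\xi\in\Pi}\delta_\xi$. If $\mathbb P(S_\infty>s)>e^{-u}$, then $\mathbb P(S>s)>e^{-u}$ for some $N$, and therefore for some fixed choice of the $N$ points. In that case $c(d,u)\ge s$.

**Contribution of the other points.** Define
$$h=\frac{\varphi(Z_1)}\rho,\qquad B=\frac1\rho\sum_{\xi\in\Pi}\varphi(Z_1-\xi),\qquad V=\frac1\rho\sum_{\xi\in\Pi}(Z_1-\xi)\varphi(Z_1-\xi).$$
Then
$$m(Y_1)=\rho(h+B),\qquad m(Y_2)\ge\rho\,e^{(t-\|Z_2\|^2)/2},\qquad\zeta(Y_1)=\frac{hZ_1+V}{h+B}.\tag{14}$$
The law of $\Pi$ is invariant under translations and reflections. So $(B,V)$ is independent of $(Z_1,Z_2)$ and has the same law as $(B,-V)$.

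Now let $d\to\infty$. Since $\mathbb EB=1$, we have $\mathbb P(B\le d)\to1$. Put $t'=t+2\log d$. If $\Pi$ has a point within distance $\sqrt{t'}$ of $Z_1$, then $B\ge1/d$. By Stirling's formula, the mean number of such points is
$$\frac{\rho\,(\pi t')^{d/2}}{\Gamma(d/2+1)}=d\cdot\frac{e^{-t'/2}(t'/2)^{d/2}}{\Gamma(d/2+1)}\sim e^{-b^2}\sqrt{d/\pi}\longrightarrow\infty.$$
Therefore, given $(Z_1,Z_2)$, the event
$$E_1=\{1/d\le B\le d,\ \ \langle\Delta,V\rangle\ge0\}$$
has probability at least $1/2-o(1)$, uniformly in $(Z_1,Z_2)$.

**A large score.** Let
$$E_2=\{\|Z_1\|^2\ge t+4\log d,\ \ -\langle Z_1,Z_2\rangle\ge b\sqrt d,\ \ |\langle\Delta,Z_1\rangle|\le2d\}.$$
The variables $(\|Z_1\|^2-d)/\sqrt{2d}$ and $\langle Z_1,Z_2\rangle/\sqrt d$ converge jointly to independent standard normals. Hence $\mathbb P(E_2)\to\bar\Phi(\sqrt2b)\bar\Phi(b)$.

On $E_1\cap E_2$ we have $h\le d^{-2}$, so $h/(h+B)\le1/d$ and $\langle\Delta,\zeta(Y_1)\rangle\ge-2$. By (3) and (14), for large $d$,
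$$\begin{aligned}
S_\infty&\ge\tfrac12\|\Delta\|^2-2+\tfrac12(t-\|Z_2\|^2)-\log(1+d)\\
&=\tfrac12(t+\|Z_1\|^2)-\langle Z_1,Z_2\rangle-2-\log(1+d)\\
&>t+b\sqrt d=d+3b\sqrt d.
\end{aligned}$$
Thus
$$\liminf_{d\to\infty}\mathbb P\big(S_\infty>d+3b\sqrt d\big)\ge\tfrac12\bar\Phi(\sqrt2b)\bar\Phi(b).$$
The right side is $\exp(-(\frac32+o(1))b^2)$ as $b\to\infty$. Fix $0<\eta<1$ and take $b=(1-\eta)\sqrt{2u/3}$. For large $u$ the right side exceeds $e^{-u}$, so
$$\liminf_{d\to\infty}\frac{c(d,u)-d}{\sqrt{du}}\ge(1-\eta)\sqrt6.$$
Letting $\eta\to0$ completes the proof. ∎

## 9 Proof of Theorem 3

Propositions 1 and 3 hold for every prior and every fixed latent value. We apply them to the empirical measure of the samples. Choose $\lambda$ by $1/\lambda=2+\sqrt{3d/u}$, and put
$$a=1+\frac{3\lambda}{1-2\lambda}=1+\sqrt{3u/d}.$$
Then $H(r)=ar+u/\lambda$.

Let $T_{12}$ be the variable $T$ of (3) for this prior, and let $T_{21}$ be the same variable with the readings exchanged. Proposition 1 gives
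$$\hat S_{12}\le T_{12}+\log\frac{\hat m(Y_2)}{\hat m(Y_1)},\qquad\hat S_{12}+\hat S_{21}\le T_{12}+T_{21},$$
since the evidence ratios cancel in the sum.

Put $W_1=\lambda(T_{12}-a\hat R_1)$ and $W_2=\lambda(T_{21}-a\hat R_2)$. Proposition 3 gives $\mathbb Ee^{W_1}\le1$ and $\mathbb Ee^{W_2}\le1$. By Cauchy–Schwarz, also $\mathbb Ee^{(W_1+W_2)/2}\le1$. Markov's inequality shows that each of $W_1\le u$ and $(W_1+W_2)/2\le u$ holds with probability at least $1-e^{-u}$. These two events imply the two claimed bounds. ∎
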